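# A sharp lower bound on the number of samples for functional observability of almost all continuous-time linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how few freely chosen sampling instants can make a function $z=Fx$ of the state of a continuous-time linear system sample-based functionally observable. Let the system have $n$ states and $q$ outputs, and let $z$ involve $m\ge1$ modes. We prove that for almost every pair $(A,C)$, and for every $F$, at least $(mn+1)/(mq+1)$ instants are needed. Rounded up, this is the exact minimum for almost every single-output system in which the modes that do not enter $z$ are oscillatory. For all $n$, $m$ and $q$, it is attained on a set of systems of positive measure. The lower bound follows from a rank inequality that, for almost every system, holds for all sampling sequences simultaneously.

## I. INTRODUCTION

When measurements are expensive and only part of the state is of interest, one hopes to measure less often. Functional observability [1] describes when a function $z=Fx$ of the state can be recovered from the output. Its sample-based version was introduced by Krauss, Lopez and Müller [2], who characterized it by a rank condition and gave two kinds of sampling strategies. The first [2, Theorem 3] recovers the whole observable part of the state. For an observable system with $n$ states and $q$ outputs, it uses at least $n/q$ instants. The second [2, Lemma 2 and Theorem 4] is designed only for the modes that enter $z$, but it requires an algebraic relation between $F$ and the output matrix. This leaves open how much can be saved when there is no such relation.

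For the full state, conditions on irregular sampling sequences were obtained in [3], [4] for continuous time and in [5] for discrete time. Sharp sample counts for minimax reconstruction of the full state appear in [6]. The functional problem is different because a loss of rank can be useful: well-placed instants make unwanted modes alias, so that they can be cancelled together. Input shaping exploits the same effect [7], and under special conditions two impulses can cancel several modes [8]. For one output and one wanted mode, our problem is essentially the design of a single shaper, and a parameter count gives the answer. With several wanted modes, several independent cancellations must share the same instants. A parameter count is then no proof, since structured sequences, such as periodic ones, make the cancellation conditions dependent.

Our contributions are as follows, all in continuous time. We prove a rank bound for matrices over valued fields (Section III). From it we deduce that, for almost every system, a function involving $m$ modes needs at least $(mn+1)/(mq+1)$ instants (Section IV). Thus, up to rounding, the first strategy of [2] can generically be improved by no more than the factor $mq/(mq+1)$. We then construct sequences that attain the bound for almost every single-output system with oscillatory unwanted modes, and on an open set of systems for each $n,m,q$ (Section V). Section VI gives an example and discusses the hypotheses.

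Several ideas come from outside control theory. Our rank inequality has the form of the Brill–Noether inequality for general curves [9], and the construction in Section V-A is modelled on the tableaux in its tropical proof [10]. The passage from exponentials to algebra uses the method of Ax [11]. Tropical geometry has been applied to exponential sums before, notably in [12], to prove the existence of solutions. To our knowledge, the rank inequality and the resulting sample count are new.

## II. PRELIMINARIES AND SETUP

Known inputs do not affect observability, so we consider

$$\dot x=Ax,\qquad y=Cx,\qquad z=Fx,$$

with real matrices $A\in\mathbb R^{n\times n}$, $C\in\mathbb R^{q\times n}$ and $F\neq0$. A *sampling sequence* consists of instants $0\le t_1<\dots<t_k$. The matrix $O_s(A,C)$ stacks $Ce^{At_1},\dots,Ce^{At_k}$, and $O(A,F)$ is the usual observability matrix. By [2, Theorem 2], the triple $(A,C,F)$ is sample-based functionally observable if and only if

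$$\ker O_s(A,C)\subseteq\ker O(A,F).\tag{1}$$

**Definition 1.** Let $k^*(A,C,F)$ be the least $k$ for which some sampling sequence satisfies (1). We write

$$m=\operatorname{rank}O(A,F),\qquad \bar k=\left\lceil\frac{mn+1}{mq+1}\right\rceil .$$

The instants may depend arbitrarily on $(A,C,F)$. "Almost every" refers to Lebesgue measure on the entries of $(A,C)$.

Suppose that $A$ has distinct eigenvalues $\lambda_1,\dots,\lambda_n$ with eigenvectors $v_l$, and let $c_{il}$ be the $i$th entry of $Cv_l$. For a set $S$ of modes, let $E_S$ be the $kq\times|S|$ matrix with entry $c_{il}e^{\lambda_lt_j}$ in row $(j,i)$ and column $l\in S$. We call $l$ a *nuisance mode* if $Fv_l=0$, and a *target mode* otherwise.

**Lemma 1.** *Let $A$ have distinct eigenvalues, and let $S$ be the set of nuisance modes. Then $|S|=n-m$, and (1) holds if and only if*

$$\operatorname{rank}O_s(A,C)=\operatorname{rank}E_S+m .$$

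*Proof.* Over $\mathbb C$, the kernel of $O(A,F)$ is spanned by the $v_l$ with $l\in S$. Its intersection with $\ker O_s(A,C)$ has dimension $n-m-\operatorname{rank}E_S$. Condition (1) says that this equals $n-\operatorname{rank}O_s(A,C)$. ∎

We also need some facts about matroids. Consider a field with a non-archimedean absolute value, and an $s$-dimensional subspace $K$ of its $p$-dimensional coordinate space. The Plücker coordinates $\pi_B$ of $K$, for $B\subseteq\{1,\dots,p\}$ with $|B|=s$, are the maximal minors of a basis matrix. For $u\in\mathbb R^p$, let $M(u)$ be the family of sets $B$ that maximize

$$\log|\pi_B|+\sum_{l\in B}u_l .$$

- **(M1)** $M(u)$ is the family of bases of a matroid [13].
- **(M2)** The convex hull of the indicator vectors of the bases of a matroid has dimension $p$ minus the number of connected components [14].
- **(M3)** For pairwise distinct weights on its elements, a matroid has a unique basis of maximum weight, found by the greedy algorithm. This basis contains the lightest element only if that element is a *coloop*, that is, lies in every basis.

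## III. A RANK BOUND OVER VALUED FIELDS

The following lemma is the combinatorial core of the lower bound.

**Lemma 2.** *Let $\nu_1<\dots<\nu_p$, and let $\theta_1,\dots,\theta_N$ be distinct real numbers. There is $R\geq2$ with the following property. Let $\mu_1>0$ and $\mu_{l+1}\ge R\mu_l$ for all $l$. Let $Y$ be an $N\times p$ matrix over a field with a non-archimedean absolute value, such that*

$$\log|Y_{al}|=h_a\mu_l+\theta_a\nu_l,$$

*where the real numbers $h_a$ take at most $k$ distinct values. Then $r=\operatorname{rank}Y$ satisfies $(N-r)(p-r)\le k-1$.*

*Proof.* Let $K=\ker Y$ and $s=p-r$. Since $r\geq1$, we may assume $s\ge1$, $p\geq 2$ and $N\ge2$. We must show that

$$sN\le s(p-s)+k-1.\tag{2}$$

Let $\Delta=\min_{a\ne a'}|\theta_a-\theta_{a'}|$ and $H=\max_a\theta_a-\min_a\theta_a+\Delta$. Put

$$\kappa_-=\min_l(\nu_{l+1}-\nu_l),\qquad \kappa_+=2(\nu_p-\nu_1),\qquad R=\frac{4p^2\kappa_+H}{\kappa_-\Delta}.$$

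Then $R>\kappa_+/\kappa_-\geq 2$, and

$$\frac{\kappa_-}{\mu_l}\le\frac{\nu_l-\nu_{l'}}{\mu_l-\mu_{l'}}\le\frac{\kappa_+}{\mu_l}\qquad(l'<l).\tag{3}$$

*Step 1: no coloops.* Let $M_a=M(h_a\mu+\theta_a\nu)$, and take $B\in M_a$ and $l\in B$. The vector of $K$ that equals $1$ at $l$ and $0$ on $B-l$ has entries $\pm\pi_{B-l+l'}/\pi_B$ at $l'\notin B$. Row $a$ of $Y$ annihilates this vector. By the ultrametric inequality, $|Y_{al}\pi_B|\le|Y_{al'}\pi_{B-l+l'}|$ for some $l'\notin B$. Hence $B-l+l'\in M_a$, so $M_a$ has no coloop.

*Step 2: strands.* Draw the $(h,\theta)$-plane with $h$ horizontal, and subdivide it according to $M(h\mu+\theta\nu+\varepsilon)$. Here $\varepsilon\in\mathbb R^p$ is generic, and will be taken small in Step 4. By genericity, the plane meets the cells on which $M(\cdot)$ is constant transversally. So only matroids whose polytope has dimension at most two occur.

By (M1) and (M2), each open region carries a single basis, and the bases on the two sides of an edge differ by an exchange $l'\to l$ with $l'<l$. We call $l$ the *level* of the edge. The element $l$ enters the basis when the edge is crossed rightwards or upwards. The edge runs from upper left to lower right, and $|dh/d\theta|$ is the quotient in (3). In particular, edges of higher level are steeper.

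By (M2), there are two kinds of vertices.

- At a *crossing*, two disjoint exchanges meet, and both edges continue straight on.
- At a *fork*, three bases differ within a triple $l_1<l_2<l_3$. The edge $l_1\to l_3$ lies on one side of the horizontal line through the vertex. The edges $l_1\to l_2$ and $l_2\to l_3$ lie on the other side.

Join opposite edges at each crossing, and join the two edges of level $l_3$ at each fork. This assembles the edges into *strands*. Each strand is a strictly monotone polygonal curve of constant level, and it can end only as the edge $l_1\to l_2$ of a fork.

*Step 3: there are at most $s(p-s)$ strands.* Give an edge $l'\to l$ a weight equal to the number of elements strictly between $l'$ and $l$ in either adjacent basis. For a horizontal line at height $\theta$ that avoids the vertices, let $e(\theta)$ be the number of edges it crosses, and $o(\theta)$ their total weight. Along the line, $\sum_{l\in B}l$ increases at each edge by at least one plus the weight. This sum has range at most $s(p-s)$, so

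$$e(\theta)+o(\theta)\le s(p-s).\tag{4}$$

We now follow $o(\theta)$ as the line moves up past a vertex.

At a crossing, let the exchanges be $l_1\to l_2$ and $l_3\to l_4$, with $l_4<l_2$. Going from left to right, the steeper exchange $l_1\to l_2$ comes first below the vertex and second above it. Write $[\cdot]$ for the indicator of a statement. The weight of $l_1\to l_2$ changes by $[l_1<l_4]-[l_1<l_3]\ge0$, and that of $l_3\to l_4$ changes by $[l_3<l_1<l_4]\ge0$.

At a fork with two edges below, these are met in the order $l_2\to l_3$, $l_1\to l_2$. So $l_2$ lies in both bases adjacent to the upper edge $l_1\to l_3$, and $o$ increases by one. At a fork with two edges above, the order is $l_1\to l_2$, $l_2\to l_3$. Then $l_2$ lies in neither basis adjacent to the lower edge, and $o$ is unchanged.

Thus $o$ never decreases, and it increases at the upper end of every strand that has one. For large $\theta$, the number of strands is therefore at most $e(\theta)+o(\theta)$, and (4) applies.

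*Step 4: marked points.* Fix $\delta>0$ with $\delta<\Delta/4$ and $2k\delta<\kappa_-\Delta/(4\mu_p)$. Let $Q_a=(h_a,\theta_a)$, and let $B_a$ be the basis of $M_a$ of maximum weight for $\mu$. We claim that, for small $\varepsilon$ and each $l\in B_a$, a strand of level $l$ passes within distance $\delta$ of $Q_a$.

Choose $\kappa$ with $\kappa_+/\mu_{l+1}<\kappa<\kappa_-/\mu_l$, where the left side is read as $0$ if $l=p$. By (3), the entries of $\kappa\mu-\nu$ are distinct, and the $l$th is the smallest. Take $\varepsilon=0$ for the moment, and let $\eta>0$ be small. By Step 1 and (M3), the optimal basis at $Q_a+\eta(\kappa,-1)$ is unique and omits $l$. At $Q_a+\eta(\kappa,0)$, the unique optimal basis is $B_a$. Both facts persist for small $\varepsilon$ and at nearby points. Hence $l$ enters the basis along a short upward segment near $Q_a$ that avoids the vertices. This proves the claim.

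For each pair $(a,l)$ with $l\in B_a$, mark one such point on a strand of level $l$. This gives $sN$ marks. Different marks on the same strand belong to different rows $a$.

*Step 5: links.* A *link* is the piece of a strand between two consecutive marks. By Step 3, there are at least $sN-s(p-s)$ links. Form a multigraph whose nodes are the distinct values $h_a$. Each link joins the values of the two rows to which its ends belong. It suffices to show that this multigraph has no cycle, including loops. Then there are at most $k-1$ links, which is (2).

Suppose that there is a cycle, and choose a link of least level $l$ in it. By (3), the projection $I$ of this link to the $h$-axis has length at least $\kappa_-\Delta/(2\mu_l)$.

All links lie in one horizontal strip of height $H$. The parts in this strip of all strands of level greater than $l$ project to a set of measure at most

$$\frac{p^2\kappa_+H}{R\mu_l}=\frac{\kappa_-\Delta}{4\mu_l}.$$

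By the choice of $\delta$, there is thus a point $h^*\in I$ that lies outside this set, is more than $\delta$ away from every $h_a$, and is not the abscissa of a vertex.

The cycle passes an even number of times between nodes below $h^*$ and nodes above it. So a second link of the cycle meets the vertical line $h=h^*$. By the choice of $l$ and $h^*$, it also has level $l$. The two links meet the line at different points. Going up the line, $l$ enters the basis at both points, so it leaves the basis between them. It can leave only through an edge $l\to l''$, whose level exceeds $l$. This contradicts the choice of $h^*$. ∎

## IV. A LOWER BOUND ON THE NUMBER OF SAMPLES

### A. Relations between exponentials

Let $\mathcal K$ be the field of meromorphic functions on a ball in a complex vector space. Let $\mathrm d:\mathcal K\to\Omega_{\mathcal K/\mathbb C}$ be its universal derivation into the Kähler differentials. Elements of $\mathcal K$ whose images under $\mathrm d$ are linearly independent are algebraically independent over $\mathbb C$.

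We use the following result of Ax [11], in the form given in [15, Proposition 4]. Suppose that $\beta_1,\beta_2,\ldots\in\mathbb C$ are linearly independent over $\mathbb Q$, and that a finite sum $\sum_b\beta_b\,\mathrm df_b/f_b$ equals $\mathrm dg$, with $f_b\in\mathcal K\setminus\{0\}$ and $g\in\mathcal K$. Then every $f_b$ is constant.

Let $X=(X_\iota)$ be a finite family of holomorphic functions on the ball, and let $E_\iota=e^{X_\iota}$. Write $\langle Z,X\rangle=\sum_\iota Z_\iota X_\iota$, and $E^Z=\prod_\iota E_\iota^{Z_\iota}$ for integer $Z$. Let $\mathcal R$ be the space of rational vectors $Z$ for which $\langle Z,X\rangle$ is constant, and let $\mathcal{KR}$ be its span over $\mathcal K$. The next lemma is due to Ax. We include the short proof.

**Lemma 3.** *If $Z$ has entries in $\mathcal K$ and $\sum_\iota Z_\iota(\mathrm dE_\iota/E_\iota-\mathrm dX_\iota)=0$, then $Z\in\mathcal{KR}$.*

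*Proof.* Each partial derivative $\partial$ acts on $\Omega_{\mathcal K/\mathbb C}$ by $f\,\mathrm dg\mapsto(\partial f)\,\mathrm dg+f\,\mathrm d(\partial g)$. This action annihilates $\mathrm dE_\iota/E_\iota-\mathrm dX_\iota$. So the space of such $Z$ is closed under entrywise differentiation, and its reduced echelon basis is constant. Write a constant $Z$ as $\sum_b\beta_bZ^b$, with integer vectors $Z^b$ and rationally independent $\beta_b$. Then $\sum_b\beta_b\,\mathrm dE^{Z^b}/E^{Z^b}=\mathrm d\langle Z,X\rangle$. Hence each $E^{Z^b}$ is constant, and $Z^b\in\mathcal R$. ∎

### B. The rank of sample-based observability matrices

**Theorem 1.** *For almost every $(A,C)$, the matrix $A$ has distinct eigenvalues and the following holds. For every sampling sequence of $k$ instants and every set $S$ of $p$ modes, $r=\operatorname{rank}E_S$ satisfies*

$$(kq-r)(p-r)\le k-1.\tag{5}$$

*Proof.* *Step 1: an analytic family of sequences.* Outside a null set, $A$ has distinct eigenvalues and all $c_{il}$ are nonzero. Cover the remaining open set by countably many balls on which $\lambda_l$ and $\gamma_{il}=\log c_{il}$ can be chosen analytically. These functions extend holomorphically to complex $(A,C)$, and their differentials are linearly independent. Indeed, the $\lambda_l$ depend only on $A$ and have independent differentials, while for fixed $A$ the $c_{il}$ are linear coordinates for $C$.

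Fix a ball, $k$, $S$, and a value $r\le\min(kq,p)$ that violates (5). The triples $(A,C,t)$ with $t_1<\dots<t_k$ and $\operatorname{rank}E_S\le r$ form a real analytic set. This set is a countable union of analytic submanifolds. It suffices to show that its projection to $(A,C)$ is null.

Suppose that it is not. By Sard's theorem, the projection restricted to one of the submanifolds is a submersion at some point. This gives an analytic section $t(A,C)$ near a real point $(A^0,C^0)$. Extend it holomorphically to a complex ball about that point, and let $\mathcal K$ be the field of meromorphic functions on this ball. Set

$$X_{jil}=t_j\lambda_l+\gamma_{il},\qquad E_{jil}=e^{X_{jil}}\qquad(l\in S).$$

By the identity theorem, the matrix $E=E_S$ has rank at most $r$ over $\mathcal K$. A superscript $0$ will denote values at $(A^0,C^0)$. The $t_j^0$ are real and distinct.

*Step 2: algebraic relations among the entries.* For arrays $Z=(Z_{jil})$ over $\mathcal K$ and for $\mu\in\mathcal K^p$, define

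$$\mathcal N=\Big\{Z:\sum Z_{jil}\frac{\mathrm dE_{jil}}{E_{jil}}=0\Big\},\qquad
\mathcal A_\mu=\Big\{Z:\sum_{i,l}Z_{jil}\mu_l=0\ \text{ for all }j\Big\}.$$

Let $\mathcal W$ be the subspace of $\mathcal{KR}$ defined by

$$\sum_jZ_{jil}=0\ \text{ for all }i,l,\qquad\sum_{j,i,l}Z_{jil}\,t^0_j\lambda^0_l=0.\tag{6}$$

Then $\mathcal W\subseteq\mathcal{KR}\subseteq\mathcal N$, and $\mathcal W$ has a basis with entries in $\mathbb C$. We claim that

$$\mathcal N\cap\mathcal A_\lambda\subseteq\mathcal W.\tag{7}$$

Let $Z\in\mathcal N\cap\mathcal A_\lambda$. The terms containing $\mathrm dt_j$ cancel, so

$$\sum Z_{jil}\,\mathrm dX_{jil}=\sum_l\Big(\sum_{j,i}Z_{jil}t_j\Big)\mathrm d\lambda_l+\sum_{i,l}\Big(\sum_jZ_{jil}\Big)\mathrm d\gamma_{il}.\tag{8}$$

The natural map from $\Omega_{\mathcal K/\mathbb C}$ to meromorphic one-forms sends $\mathrm dE_{jil}/E_{jil}$ and $\mathrm dX_{jil}$ to the same form. Since $Z\in\mathcal N$, it sends (8) to zero. The ordinary differentials of $\lambda_l$ and $\gamma_{il}$ are independent, so all coefficients on the right of (8) vanish. This gives the first equations in (6). It also shows that (8) is zero in $\Omega_{\mathcal K/\mathbb C}$, so $Z\in\mathcal{KR}$ by Lemma 3.

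Next, $Z\in\mathcal A_\lambda$ and the first equations in (6) give $\langle Z,X\rangle=0$. Since $Z\in\mathcal{KR}$, we also have $\langle Z,X^0\rangle=\langle Z,X\rangle$. The last equation in (6) follows, and (7) is proved.

*Step 3: replacing $\lambda$ by an integer vector.* Choose $\zeta\in\mathbb C$ such that the numbers $\nu_l=\operatorname{Re}(\zeta\lambda_l^0)$ are distinct, and label $S$ as $1,\dots,p$ so that they increase. Choose real $\tau_1,\dots,\tau_q$ such that the $kq$ numbers $\theta_{ji}=t_j^0+\tau_i$ are distinct. Let $R$ be given by Lemma 2.

For any subspace $\mathcal V$, the dimension of $\mathcal V\cap\mathcal A_\mu$ is the nullity of a matrix that is linear in $\mu$. It therefore takes its least value outside the zero set of a nonzero polynomial. For $\mathcal V=\mathcal W$, this polynomial can be taken with coefficients in $\mathbb C$. The $\lambda_l$ are algebraically independent over $\mathbb C$, so the least value for $\mathcal W$ is attained at $\mu=\lambda$.

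No nonzero polynomial vanishes on all positive integer vectors with $\mu_{l+1}\ge R\mu_l$. Choose such a vector $\mu$ that attains the least value for $\mathcal V=\mathcal N$. By (7),

$$\dim(\mathcal N\cap\mathcal A_\mu)\le\dim(\mathcal N\cap\mathcal A_\lambda)\le\dim(\mathcal W\cap\mathcal A_\lambda)\le\dim(\mathcal W\cap\mathcal A_\mu).$$

Since $\mathcal W\subseteq\mathcal{KR}\subseteq\mathcal N$, it follows that

$$\mathcal N\cap\mathcal A_\mu=\mathcal{KR}\cap\mathcal A_\mu=\mathcal W\cap\mathcal A_\mu.\tag{9}$$

*Step 4: an absolute value.* Let $\xi_{jil}=\theta_{ji}\nu_l$. By (9), every $Z\in\mathcal R\cap\mathcal A_\mu$ satisfies (6). As $Z$ and $t^0$ are real, this implies $\langle Z,\xi\rangle=0$.

Choose integer arrays $Z^1,Z^2,\dots$ that form a basis of the rational part of $\mathcal A_\mu$ modulo $\mathcal R\cap\mathcal A_\mu$. By (9), no nontrivial $\mathcal K$-linear combination of them lies in $\mathcal N$. So the elements $E^{Z^b}$ are algebraically independent over $\mathbb C$.

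Complete them to a transcendence basis of $\mathcal K$ over $\mathbb C$. On the field generated by this basis, take a Gauss absolute value that is trivial on $\mathbb C$ and satisfies $\log|E^{Z^b}|=\langle Z^b,\xi\rangle$. Extend it to the algebraic extension $\mathcal K$.

The real array $\log|E|-\xi$ is orthogonal to each $Z^b$. It is also orthogonal to $\mathcal R\cap\mathcal A_\mu$, because $E^Z$ is a nonzero constant for integer $Z\in\mathcal R$. Hence it is orthogonal to the whole rational part of $\mathcal A_\mu$. This means that

$$\log|E_{jil}|=h_j\mu_l+\theta_{ji}\nu_l$$

for some real $h_1,\dots,h_k$. Lemma 2, with $N=kq$, shows that the rank of $E$ over $\mathcal K$ satisfies (5). That rank is at most $r$, so $r$ satisfies (5) as well. This is a contradiction. ∎

### C. Consequence for functional observability

**Theorem 2.** *For almost every $(A,C)$ and every $F\neq0$, we have $k^*(A,C,F)\ge\bar k$.*

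*Proof.* Take $(A,C)$ as in Theorem 1, and suppose that $k$ instants satisfy (1). Let $S$ be the set of the $p=n-m$ nuisance modes, and let $r=\operatorname{rank}E_S$. Lemma 1 gives $kq-r\ge m$, and hence $p-r\ge n-kq$. By (5),

$$m(n-kq)\le k-1,\tag{10}$$

which is also trivially true when $n\le kq$. Rearranging gives $k\ge\bar k$. ∎

**Remark 1.** Inequality (10) reads $n\le kq+(k-1)/m$. Each instant supplies $q$ measurements, and the freedom to choose each of the $k-1$ gaps is worth at most $1/m$ of a further measurement.

## V. SAMPLING STRATEGIES THAT ATTAIN THE BOUND

### A. Single-output systems

We first construct $m$ weight vectors that cancel the same oscillatory modes on shared instants. Each vector cancels a mode either with three consecutive samples, or with two samples whose distance is tuned to that mode.

**Lemma 4.** *Let $\lambda_l=\sigma_l+\mathrm i\omega_l$ for $l=1,\dots,d$, where $\sigma_1<\dots<\sigma_d$ and the $\omega_l>0$ are linearly independent over $\mathbb Q$. Let $m,s\ge1$ and $k=2d-s+m$, and suppose that $ms\le k-1$. Then there are a sampling sequence of $k$ instants and linearly independent $w^1,\dots,w^m\in\mathbb R^k$ such that*

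$$\sum_jw^b_je^{\lambda_lt_j}=0\qquad\text{for all }b,l.\tag{11}$$

*Proof.* Put $r=k-m=2d-s$, so that $m(s-1)\le r-1$.

*Step 1: tiles.* Let $s'$ be the largest odd integer not exceeding $s$, and let $d_b=(b-1)(s'-1)/2$. Let $\Sigma_b=\{d_b+1,\dots,d_b+s'\}$, with the element $d$ added if $s$ is even. For odd $s$, we have $2(d_m+s')=m(s-1)+s+1\le2d$. For even $s$, we have $2(d_m+s')=m(s-1)+s-m\le2d-2$. So each $\Sigma_b$ is an $s$-element subset of $\{1,\dots,d\}$. Define

$$j_b(l)=b+2l-|\Sigma_b\cap\{1,\dots,l\}|,\qquad 0\le l\le d.$$

Then $j_b(0)=b$ and $j_b(d)=b+r\le k$. Moreover, $j_b(l)$ is strictly increasing in $b$.

*Tile* $(b,l)$ consists of the indices $j_b(l-1),\dots,j_b(l)$. Call the step from index $j$ to $j+1$ *gap* $j$. The tile is *short*, covering one gap, if $l\in\Sigma_b$. Otherwise it is *long* and covers two gaps. We need two properties.

- Different short tiles cover different gaps. Indeed, tile $(b,d_b+a)$ covers gap $(b-1)s'+a$ for $1\le a\le s'$. For even $s$, tile $(b,d)$ covers gap $b+r-1>ms'$.
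- If $(b,l)$ is short and $b'\ne b$, then tile $(b',l)$ does not cover its gap. This holds because both ends of a tile strictly increase with $b$.

*Step 2: instants.* By Kronecker's theorem, we can let nominal gap lengths $g_1,\dots,g_{k-1}$ tend to infinity in such a way that

$$e^{\mathrm i\omega_lg_j}\to\begin{cases}-1,&\text{if gap $j$ is covered by a short tile }(b,l),\\ \ \ \mathrm i,&\text{otherwise.}\end{cases}$$

Set $t_1=0$ and $t_{j+1}=t_j+g_j+\delta_j$. Here $\delta_j$ is an unknown for the $ms$ gaps covered by short tiles, and is zero for the other gaps. Let $t_j^0$ be the instants for $\delta=0$.

Let $\psi_b$ be a continuous function with slope $\sigma_l$ on $[t^0_{j_b(l-1)},t^0_{j_b(l)}]$ for each $l$. It is convex. Put $w^b_j=x^b_je^{-\psi_b(t^0_j)}$ for $b\le j\le b+r$, and $w_j^b=0$ otherwise. We fix $x^b_b=1$ and treat the other $x_j^b$ as real unknowns. Any such vectors $w^b$ are linearly independent. Now (11) consists of $2dm$ real equations in $mr+ms=2dm$ unknowns.

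*Step 3: the limit system.* Let $a=j_b(l-1)$, and divide equation $(b,l)$ by $e^{\lambda_lt_a-\psi_b(t^0_a)}$. Its $j$th term becomes $x_j^b$ times a phase, a fixed exponential of $\delta$, and the factor

$$\exp\big(\sigma_l(t_j^0-t_a^0)-\psi_b(t_j^0)+\psi_b(t_a^0)\big).$$

This factor equals one on the tile. It tends to zero off the tile, since the slopes of $\psi_b$ strictly increase. By the two properties in Step 1, the equations therefore converge, in $C^1$ on bounded sets, to

$$\begin{aligned}x^b_a-x^b_{a+1}e^{\lambda_l\delta_a}&=0&&\text{(short tile)},\\ x^b_a+\mathrm i\,x^b_{a+1}e^{\lambda_l\delta_a}-x^b_{a+2}e^{\lambda_l(\delta_a+\delta_{a+1})}&=0&&\text{(long tile)}.\end{aligned}$$

This system has the solution $\delta=0$, with $x^b_j=1$ at the ends of tiles and $x_j^b=0$ in the middle of long tiles.

The Jacobian at this solution is nonsingular. To see this, consider a vector in its kernel. The imaginary parts of the short equations force all variations of $\delta$ to vanish, since $\omega_l\ne0$. The imaginary parts of the long equations then fix the middle entries. Finally, the real parts fix the ends of the tiles one after another, starting from $x^b_b=1$.

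A nondegenerate zero persists under $C^1$-small perturbations. Hence (11) has a solution sufficiently far along the sequence of gap lengths. ∎

**Theorem 3.** *Let $q=1$. For almost every $(A,C)$, and every $F\ne0$ for which no nuisance eigenvalue is real,*

$$k^*(A,C,F)=\bar k=n-\left\lfloor\frac{n-1}{m+1}\right\rfloor .$$

*Proof.* Theorem 2 gives the lower bound. Let $k=\bar k$ and $s=n-k$. If $s=0$, then $n$ suitable instants determine the state of any observable pair. So assume $s\ge1$. Then $ms\le k-1$, and there are $2d=n-m$ nuisance eigenvalues, in conjugate pairs.

Almost every choice of these eigenvalues satisfies the hypotheses of Lemma 4. Fix such a choice, and take the instants and weights of that lemma. The entire functions $G_b(\lambda)=\sum_jw^b_je^{\lambda t_j}$ are linearly independent and vanish at all nuisance eigenvalues.

By linear independence, $\det\big(G_b(\lambda'_a)\big)_{a,b=1}^m$ is a nonzero entire function of $(\lambda'_1,\dots,\lambda'_m)$. It is thus nonzero for almost every tuple of target eigenvalues with any prescribed number of conjugate pairs. Suppose that it is nonzero and that all $c_{1l}\neq0$. Then the $m$ numbers $\sum_jw^b_jy(t_j)$ determine the target components of the initial state, so (1) holds.

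The set of spectra for which suitable instants and weights exist is the projection of a locally closed set, and hence is measurable. By Fubini's theorem, it has full measure. Finally, the spectrum is locally a submersion on matrices with distinct eigenvalues, and each such matrix has only finitely many possible sets of nuisance modes. The conclusion therefore holds for almost every $(A,C)$ and all admissible $F$. ∎

### B. Systems with several outputs

**Theorem 4.** *For all $q\ge1$ and $1\le m\le n$, there is a nonempty open set of pairs $(A,C)$ with $A$ Hurwitz, each of which admits a row vector $F$ with $\operatorname{rank}O(A,F)=m$ and $k^*(A,C,F)\le\bar k$. Equality holds for almost every pair in this set.*

*Proof.* The last statement follows from Theorem 2. Let $k=\bar k$, $s=n-kq$ and $t_j=j$.

If $s\le0$, take distinct negative eigenvalues. Let each mode appear in exactly one output, with at most $k$ modes per output. Then $O_s(A,C)$ has full column rank, which is an open condition. Any $m$ modes can serve as targets.

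Now let $s\ge1$, so that $ms\le k-1$. Put $r=k-m$ and $\ell_a=1+(a-1)m\le r$ for $a=1,\dots,s$. Let output $i$ contain exactly the modes with eigenvalues $-(i-1)k-1,\dots,-ik$. In the first output, replace each eigenvalue $-\ell_a$ by the pair $-\ell_a\pm2\pi\mathrm i$. This gives $n$ distinct eigenvalues. The targets are $-(r+1),\dots,-k$.

Let $G$ be the restriction of $O_s(A,C)$ to the real nuisance subspace, in a basis that depends smoothly on $A$. Vandermonde determinants show that $O_s(A,C)$ has rank $kq$ and that $G$ has rank $kq-m$. The kernel of $G$ has a basis $f_1,\dots,f_s$, where $f_a$ produces the first output $e^{-\ell_at}\sin2\pi t$. The left kernel consists of the weights $w$ on the first output whose polynomial $w(X)=\sum_{j=1}^kw_jX^j$ vanishes at $e^{-1},\dots,e^{-r}$.

The matrices of rank $kq-m$ form a manifold. Its normal space at $G$ consists of the sums $\sum_aw^af_a^\top$ with each $w^a$ in the left kernel. We show that $t\mapsto G$ is transversal to this manifold. If such a sum is orthogonal to every $\partial G/\partial t_j$, then $\sum_aw^a_je^{-\ell_aj}=0$ for all $j$, that is,

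$$\sum_aw^a(e^{-\ell_a}X)\equiv0 .$$

Suppose that $a$ is the largest index with $w^a\ne0$. Substitute $X=e^{\ell_a-\ell}$ for $\ell=r+1,\dots,k$. For $a'<a$, the corresponding term is $w^{a'}(e^{-\ell+(a-a')m})$. It vanishes, because $1\le\ell-(a-a')m\le r$. Thus $w^a$ vanishes at the $k$ points $e^{-1},\dots,e^{-k}$, so $w^a=0$, a contradiction.

By transversality, every nearby pair $(A,C)$ has nearby instants at which $G$ has rank $kq-m$, while $O_s(A,C)$ still has rank $kq$. Choose a real row vector $F$ that vanishes on the nuisance subspace and on no target eigenvector. Lemma 1 then gives (1). ∎

## VI. EXAMPLE AND DISCUSSION

Consider five damped oscillators observed through one output, and let $z$ be the position of one of them. Then $n=10$ and $m=2$. The strategy of [2, Theorem 3] requires at least ten samples. For almost every such system, Theorem 3 shows that seven samples suffice and that no six do.

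Number the four nuisance oscillators by increasing real part. The tiles of Lemma 4 use the following samples.

| | oscillator 1 | oscillator 2 | oscillator 3 | oscillator 4 |
|---|---|---|---|---|
| $w^1$ | 1, 2 | 2, 3 | 3, 4 | 4, 5, 6 |
| $w^2$ | 2, 3, 4 | 4, 5 | 5, 6 | 6, 7 |

The six gaps are close to odd multiples of the half-periods of oscillators $1,2,3,2,3,4$, in this order. The two weighted sums of samples contain no nuisance mode, and a $2\times2$ linear system recovers the target oscillator. The gaps may be long and must be met exactly. We make no claim about sensitivity to noise or timing errors.

Neither the exceptional set in Theorem 2 nor the hypothesis on the eigenvalues in Theorem 3 can simply be removed.

**Remark 2.** Let $q=1$, and take undamped nuisance modes $\pm\mathrm i\omega_1,\pm\mathrm i\omega_2$ with $0<\omega_1<\omega_2$. The instants $t_j=2\pi j/(\omega_2-\omega_1)$ give $\operatorname{rank}E_S\le2$. For generic target modes, $m+2$ such instants satisfy (1), although $\bar k=m+3$ when $m\ge2$. So the null set in Theorem 2 contains some undamped systems. Our proof does not describe this set explicitly.

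**Remark 3.** Let $q=1$, let $(A,C)$ be observable with distinct eigenvalues, and let all nuisance eigenvalues be real. Real exponentials form a Chebyshev system, so $E_S$ has full rank for every sampling sequence. Lemma 1 then gives $k^*=n$, and no sample can be saved.

## VII. CONCLUSION

For almost every continuous-time system, sample-based functional observability of $m$ modes requires at least $\lceil(mn+1)/(mq+1)\rceil$ instants, however they are chosen. This number is exact for almost every single-output system with oscillatory nuisance modes, and it is attained with positive measure for all $n$, $m$ and $q$. Larger savings, such as those offered by the relaxed strategies of [2], are therefore confined to a null set of systems. It remains open to determine $k^*$ for almost every system with several outputs, or with both real and oscillatory nuisance modes.
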